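\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{The Sharp Key Lifetime Exponent of Stateless Authentication over Binary Symmetric and Gaussian Wiretap Channels in the Small-Gap Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen \emph{et al.} showed that one key can authenticate polynomially many messages over a wiretap channel if each hash tag is protected by a strongly secure channel code. We investigate how far this number can be raised. Consider stateless protocols with block length $n$ and key length $e^{o(n)}$. The adversary observes $e^{\tau n}$ transmissions, but not the receiver's decisions on them, and makes polynomially many forgery attempts. Let $\tau^*$ be the supremum of the exponents $\tau$ at which security is possible. For binary symmetric and Gaussian wiretap channels, we prove that
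\[
\tau^*=\Big(\frac{\pi^2}{4}+o(1)\Big)\frac{C_s^2}{V}
\]
as the wiretapper's noise level approaches the receiver's. Here $C_s$ is the secrecy capacity and $V$ is the dispersion of the main channel. The upper bound comes from an attack on every such protocol, and it has a closed form at every noise gap in the binary case. The lower bound comes from a code that, with exponentially small probability, sends a wrong tag at a specially chosen noise level in order to cancel the leakage of the right one. In the same limit, the formula also gives the optimal secrecy exponent for transmitting one bit. In the binary case this is $\pi^2/2\approx4.93$ times the exact exponent of standard random binning.
\end{abstract}

\section{Introduction}
Information-theoretic authentication protects messages against an adversary with unlimited computing power. Over a noiseless channel it consumes key: the key length must grow linearly with the number of messages \cite{Simmons,Maurer}. Noise changes this. If Alice's channel to the receiver Bob is better than her channel to the adversary Oscar, she can hide the authentication tag from Oscar and reuse the key \cite{Lai}.

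Chen \emph{et al.} \cite{Chen} turned this idea into a general framework. Alice hashes the message with the key and sends the tag with a strongly secure channel code of length $n$. Their theorem gives security for polynomially many messages, and their estimates extend to $e^{\tau n}$ messages for a small $\tau>0$ that depends on the code. This leaves two questions. How large can $\tau$ be for an arbitrary protocol? Do the usual secure channel codes reach that value?

In this paper, we answer these questions when Bob's advantage is small. The natural unit is
\[
\Delta=C_s^2/V,
\]
where $C_s$ is the secrecy capacity and $V$ is the dispersion of Bob's channel. With probability about $e^{-n\Delta/2}$, Oscar's noise in a block is as weak as Bob's usual noise, and he can decode. One therefore expects a key to last for about $e^{n\Delta/2}$ messages, and the leakage of random binning agrees with this guess.

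The guess is wrong. Alice can arrange that the rare blocks Oscar is able to decode carry each wrong tag almost exactly as often as the right one. The accuracy of this cancellation is limited by an extremal problem for analytic functions, and the dual problem describes Oscar's best attack. We solve both.

The main contributions are as follows.
\begin{itemize}
\item For binary symmetric and Gaussian wiretap channels, we show that the optimal exponent of stateless protocols with subexponential key length is $(\pi^2/4+o(1))\Delta$ as the noise gap tends to zero (Theorem \ref{th:main}).
\item We give an attack that applies to every stateless protocol and needs only one forgery attempt. For binary symmetric channels it yields an explicit bound at every gap (Theorem \ref{th:attack}).
\item For small gaps, we construct a secure channel code that makes the framework of \cite{Chen} match the attack to first order (Theorems \ref{th:code} and \ref{th:protocol}). The key has $O(n)$ bits and the messages are exponentially long. As in \cite{Chen}, Oscar does not see Bob's decisions on unmodified transmissions.
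\item In the same limit, we determine the optimal secrecy exponent for one bit over all codes (Corollary \ref{cor:bit}).
\end{itemize}

Section \ref{sec:related} reviews related work, and Sections \ref{sec:pre} and \ref{sec:model} give the preliminaries and the model. Section \ref{sec:attack} presents the attack, Section \ref{sec:code} the code, and Section \ref{sec:protocol} the protocol. Section \ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}
\subsection{PHY-Layer Secure Transmission}
The wiretap channel is due to Wyner \cite{Wyner}. Csisz\'ar and K\"orner \cite{CK} generalized it and introduced artificial noise at the encoder. Hayashi \cite{Hayashi} showed that random binning with bin rate $R$ achieves the secrecy exponent
\begin{equation}\label{eq:rc}
\max_{0\le\lambda\le1}\{\lambda R-F_0(\lambda)\},
\end{equation}
where $F_0$ is the cumulant generating function of the wiretapper's information density. Bastani Parizi, Telatar and Merhav \cite{BTM} proved that (\ref{eq:rc}) is exact for the i.i.d.\ ensemble, and they also treated constant-composition codes. For binary symmetric channels with uniform input, let $R$ approach Bob's capacity and expand $F_0$ to second order. Then (\ref{eq:rc}) becomes $(1/2+o(1))\Delta$ for small gaps. These exactness results concern ensembles. Converses for arbitrary codes appear in \cite{YSP}, where they bound the rate at given error and leakage. We know of no earlier matching bounds on the one-bit secrecy exponent of the channels studied here.

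\subsection{PHY-Layer Message Authentication}
Lai, El Gamal and Poor \cite{Lai} used wiretap codes to reuse an authentication key. Chen, Jiang and Qin \cite{CJQ} and Chen \emph{et al.} \cite{Chen} combined such codes with hashing and considered polynomially many messages. Perazzone, Graves, Yu and Blum \cite{PGYB} studied the tradeoff among message rate, key consumption and forgery exponent. These works do not determine the exponent of the number of messages.

\subsection{Related Techniques}
Our attack writes a cleaner channel as an approximate signed mixture of noisier ones. This idea appears in zero-noise extrapolation \cite{TBG}. Approximate inversion of noise, analyzed by complex analysis, is central to population recovery \cite{MS,DOS,PSW}. The key is then selected by a minimum-distance rule in the style of \cite{Yatracos}. Our code uses soft covering \cite{HV} and turns a signed measure into hard-to-distinguish encodings, as is done for secret sharing in \cite{BIVW}. The analytic tool on both sides is Carleman's formula \cite{Aizenberg}. The new ingredients are the matching Lemmas \ref{lem:extra} and \ref{lem:cancel} and the code built from the latter.

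\section{Preliminaries}\label{sec:pre}
\textbf{Notations:} Rates and exponents are in nats, and $h$ is the binary entropy function. For a signed or complex measure $\nu$, we write $\|\nu\|$ for the total mass of $|\nu|$. The Hellinger distance is the metric given by $H^2(Q,Q')=\int(\sqrt Q-\sqrt{Q'})^2$. It satisfies
\begin{equation}\label{eq:hell}
\tfrac14\|Q-Q'\|^2\le H^2(Q,Q')\le\min\Big\{\|Q-Q'\|,\ \int\frac{(Q-Q')^2}{Q}\Big\}.
\end{equation}

\subsection{Two Families of Wiretap Channels}
A memoryless wiretap channel $(W_1,W_2)$ maps Alice's input $X^n$ to Bob's output $Y^n$ and Oscar's output $Z^n$. Our results hold for every joint law of the two outputs with the following marginals.
\begin{itemize}
\item \emph{Binary symmetric wiretap channel (BSWC).} Here $W_1=\mathrm{BSC}(p)$ and $W_2=\mathrm{BSC}(q)$, with $0<p<q<1/2$. The gap is $\eta=q-p$, and
\[
C_s=h(q)-h(p),\qquad V=p(1-p)\ln^2\frac{1-p}{p}.
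\]
\item \emph{Gaussian wiretap channel (GWC).} Every input satisfies $\sum_i x_i^2\le nP$. The channels add Gaussian noise of variances $1$ and $e^\eta$, where $\eta>0$ is the gap, and
\[
C_s=\frac12\ln\frac{1+P}{1+Pe^{-\eta}},\qquad V=\frac{P(P+2)}{2(P+1)^2}.
\]
\end{itemize}
The \emph{small-gap limit} is $\eta\to0$ with $p$ or $P$ fixed. It is always taken after $n\to\infty$. In this limit $C_s=\Theta(\eta)$, and
\begin{equation}\label{eq:Delta}
\Delta\sim\frac{\eta^2}{p(1-p)}\quad\text{(BSWC)},\qquad
\Delta\sim\frac{P\eta^2}{2(P+2)}\quad\text{(GWC)}.
\end{equation}

We use the random coding theorem in the following form \cite{Gallager,Shannon}. Fix a BSC or an additive Gaussian channel, and a rate $R$ below its capacity. Draw at most $e^{nR}$ codewords independently and uniformly from the cube or the power sphere, respectively. Then, for some $\alpha_0>0$ and all large $n$, the expected average error of maximum-likelihood decoding is at most $e^{-\alpha_0n}$.

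\subsection{Analytic Functions on a Half-Plane}
Let $\mathcal A$ be the class of bounded continuous functions on $\{\Re\omega\ge0\}$ that are analytic in the interior. For $\sigma>0$, the Poisson probability measure on $\mathbb R$ is
\[
d\mu_\sigma(y)=\frac{\sigma\,dy}{\pi(\sigma^2+y^2)},\qquad\text{so that}\qquad
\mu_\sigma(|y|>1)=\frac2\pi\arctan\sigma .
\]
Every bounded analytic function $F$ on the open half-plane has boundary values almost everywhere, and $F(\sigma)=\int F(iy)\,d\mu_\sigma(y)$ \cite{Garnett}. Part (a) below is Carleman's formula. Part (b) describes the function behind both of our bounds.

\begin{lemma}\label{lem:tools}
(a) Let $b:\mathbb R\to\mathbb R$ be bounded and measurable, with $\int b\,d\mu_\sigma=0$. There is a function $\Phi$ with $|\Phi|=e^b$ almost everywhere such that
\begin{equation}\label{eq:carleman}
F(\sigma)=\int F(iy)\Phi(y)\,d\mu_\sigma(y)\qquad\text{for all }F\in\mathcal A.
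\end{equation}
(b) Let $\phi:\mathbb R\to[0,1]$ be smooth, even and compactly supported. Then
\[
A(\omega)=\int_0^\infty\frac{r^2\phi(r)}{r^2+\omega^2}\,dr\qquad(\Re\omega>0)
\]
extends to a member of $\mathcal A$, and $A(\sigma)\to\int_0^\infty\phi$ as $\sigma\downarrow0$. Moreover,
\begin{equation}\label{eq:A}
\Im A(iy)=-\frac\pi2y\phi(y),\qquad
\int(\Im A(iy))^2\,d\mu_\sigma(y)\le\frac\pi2\sigma A(\sigma).
\end{equation}
\end{lemma}
\begin{IEEEproof}
(a) Let $U$ be analytic, with real part the Poisson integral of $b$ and with $U(\sigma)=0$. Then $e^U$ is bounded. Let $\Phi$ be its boundary function, and apply the Poisson formula to $Fe^U$.

(b) We have $A(\omega)=\frac12\int_{\mathbb R}\frac{r\phi(r)}{r-i\omega}\,dr$, the Cauchy integral of a smooth compactly supported function. It is therefore bounded and continuous up to the boundary, and the Sokhotski--Plemelj formula gives $\Im A(iy)$. The limit follows from monotone convergence. The inequality follows from $\phi^2\le\phi$ and $\int y^2\phi(y)\,d\mu_\sigma(y)=2\sigma A(\sigma)/\pi$.
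\end{IEEEproof}

\section{System Model}\label{sec:model}
\subsection{Authentication Model}
Alice and Bob share a uniform $\ell$-bit key $K$. To authenticate $m\in\mathcal M$, Alice sends $m$ over a noiseless channel controlled by Oscar. She also generates $X^n$ from $(K,m)$ and fresh private randomness, and sends it over $(W_1,W_2)$. On receiving $(m',y^n)$, Bob accepts with probability $g(K,m',y^n)$.

As in \cite{Chen}, the protocol is \emph{stateless}: the parties keep only $K$ between transmissions. The encoder and the rule $g$ are otherwise arbitrary. The \emph{completeness error} $\varepsilon_c$ is the largest probability, over $m$, that Bob rejects an unmodified transmission of $m$.

\subsection{Adversary Model}
Oscar is computationally unbounded and interleaves the following actions adaptively.
\begin{itemize}
\item[1.] \emph{Query.} He chooses $m$. Alice authenticates it, and he receives $Z^n$.
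\item[2.] \emph{Forgery attempt.} In an \emph{impersonation}, he delivers any pair $(m',y^n)$ to Bob noiselessly. In a \emph{substitution}, after seeing $Z^n$ in a query for $m$, he replaces $m$ by some $m'\ne m$ and leaves $Y^n$ unchanged. He learns the outcome of each attempt.
\end{itemize}
Oscar succeeds if some attempt is accepted. Following \cite{Chen}, a query returns only $Z^n$. The model of \cite{CJQ} also reveals Bob's decisions on unmodified transmissions. Our attack does not need those decisions, and we do not claim that our protocol is secure when they are revealed.

\subsection{Security Definition}
\begin{definition}
An exponent $\tau$ is \emph{achievable} if there is a sequence of stateless protocols with $\ell=e^{o(n)}$ such that $\varepsilon_c$ is exponentially small, and every Oscar making at most $e^{\tau n}$ queries and polynomially many attempts succeeds with negligible probability. The \emph{key lifetime exponent} $\tau^*$ is the supremum of the achievable exponents.
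\end{definition}

\begin{theorem}\label{th:main}
For the BSWC with fixed $p$, and for the GWC with fixed $P$,
\[
\lim_{\eta\to0}\frac{\tau^*}{C_s^2/V}=\frac{\pi^2}{4}.
\]
\end{theorem}
The proof is completed in Section \ref{sec:protocol}.

\section{Analysis on Attacks}\label{sec:attack}
\subsection{Attack Theorem}
For the BSWC, put
\[
d=\arccos(1-2q)-\arccos(1-2p),\qquad d'=\pi-2\arccos(1-2q).
\]

\begin{theorem}\label{th:attack}
Assume one of the following.
\begin{itemize}
\item[(a)] The channel is any BSWC, and $\tau>\frac{\pi^2}{4}d^2\coth(d'/d)$.
\item[(b)] The channel is a GWC, $\tau=c\Delta$ with $c>\pi^2/4$, and $\eta$ is sufficiently small in terms of $P$ and $c$.
\end{itemize}
Let $n$ be sufficiently large in terms of the channel and $\tau$. Against every stateless protocol, Oscar can succeed with probability at least $1-\varepsilon_c-7/n$, using at most $(\ell+1)e^{\tau n}$ queries and one impersonation. The forged message differs from all queried messages except with probability at most $n^2(\ell+n)/|\mathcal M|$.
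\end{theorem}

For example, one scenario simulated in \cite{Chen} has $(p,q)=(0.3,0.4)$, where the theorem gives $\tau^*<0.114$. Inverting Oscar's additional noise exactly would give only $\tau^*\le2\ln\frac{1-2p}{1-2q}\approx1.39$. The latter bound is linear in the gap, whereas ours is quadratic.

\subsection{Proof of Theorem \ref{th:attack}}
We parametrize noise levels by $\zeta$, with Bob at $0$ and Oscar at $1$. By adding noise, Oscar can sample from an interval $[1,1+L]$. The first lemma extrapolates from this interval to $0$.

\begin{lemma}\label{lem:extra}
Let $L>0$ and $E>\frac{\pi^2}{8}\coth L$. There are $\gamma>0$ and $C\ge1+L$ with the following property. For every $N>0$, there is a real signed measure $\lambda$ on $[1,1+L]$ with $\|\lambda\|\le e^{EN}$ such that
\[
\Big|f(0)-\int f\,d\lambda\Big|\le e^{-\gamma N}
\]
for every $f$ that is analytic near the disc $|\zeta|\le C$, is real at its real points, and satisfies on it
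\begin{equation}\label{eq:growth}
|f(\zeta)|\le e^{N(\Im\zeta)^2/2}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $c_0=\tanh L<1$. In Lemma \ref{lem:tools}(b), take $\phi$ supported in $[-c_0,c_0]$ with $\int_0^\infty\phi$ close to $c_0$, and then take $\sigma$ small. Since $E>\pi^2/(8c_0)$, we can ensure that $a=A(\sigma)$ satisfies
\begin{equation}\label{eq:choice}
a>c_0^2,\qquad \frac{2E}{\pi}\arctan\sigma>\frac{\pi\sigma}{4a}.
\end{equation}
Set $\zeta(\omega)=1-A(\omega)/a$ and $C=\max\{1+L,\sup|\zeta|\}$. Then $\zeta(\sigma)=0$. For $|y|>1$,
\[
0\le-A(iy)=\int_0^{c_0}\frac{r^2\phi(r)}{y^2-r^2}\,dr\le c_0^2\int_0^{c_0}\frac{dr}{1-r^2}=c_0^2L,
\]
so $\zeta(iy)\in[1,1+L]$. Define
\[
b(y)=\begin{cases}EN,&|y|>1,\\ -N\big(\tfrac12(\Im\zeta(iy))^2+\gamma\big),&|y|\le1,\end{cases}
\]
where $\gamma$ is chosen to make $\int b\,d\mu_\sigma=0$. This $\gamma$ does not depend on $N$. By (\ref{eq:A}), $\int\frac12(\Im\zeta(iy))^2d\mu_\sigma\le\pi\sigma/(4a)$, so (\ref{eq:choice}) gives $\gamma>0$.

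Formula (\ref{eq:carleman}) now reads $f(0)=\int f(\zeta(iy))\Phi(y)\,d\mu_\sigma(y)$. By (\ref{eq:growth}), the range $|y|\le1$ contributes at most $e^{-\gamma N}$ in modulus. Let $\lambda$ be the image of $\mathbf 1_{|y|>1}\Re\Phi\,d\mu_\sigma$ under $y\mapsto\zeta(iy)$, and take real parts.
\end{IEEEproof}

Next we check that acceptance probabilities satisfy (\ref{eq:growth}).

\begin{lemma}\label{lem:complex}
Under either assumption of Theorem \ref{th:attack}, there are $L,E,\gamma,C$ as in Lemma \ref{lem:extra} and independent of $n$, a number $N$ proportional to $n$ with $2EN<\tau n$, and complex kernels $W^{(\zeta)}(y^n|x^n)$ with the following properties.
\begin{itemize}
\item[(i)] $W^{(0)}=W_1^n$. For $\zeta\in[1,1+L]$, the kernel $W^{(\zeta)}$ is a channel obtainable by processing the output of $W_2^n$.
\item[(ii)] For every admissible input law $\Pi$ and every test $g$ with values in $[0,1]$, the function
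\[
f(\zeta)=\iint g(y^n)\,W^{(\zeta)}(dy^n|x^n)\,\Pi(dx^n)
\]
satisfies the hypotheses of Lemma \ref{lem:extra}.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
\emph{BSWC.} Take $L=d'/d$, $N=nd^2$, and $E$ slightly above $\frac{\pi^2}{8}\coth L$. Let $W^{(\zeta)}$ be the $n$-fold BSC kernel with complex crossover
\[
r(\zeta)=\sin^2\frac{\arccos(1-2p)+d\zeta}{2}.
\]
Then $r(0)=p$ and $r([1,1+L])=[q,1-q]$. Oscar obtains crossover $r$ in this range by flipping each bit with probability $(r-q)/(1-2q)$. The function $f$ is entire, and
\[
\|W^{(\zeta)}(\cdot|x^n)\|=(|r|+|1-r|)^n=\cosh^n(d\Im\zeta)\le e^{N(\Im\zeta)^2/2}.
\]

\emph{GWC.} Choose $L$, $E>\frac{\pi^2}{8}\coth L$ and $\epsilon>0$ with $2E(1+\epsilon)<c$. This fixes $C$ independently of $\eta$. Put $N=(1+\epsilon)\Delta n$ and
\[
\beta=\frac1{P+2},\qquad a=e^{-\beta\eta\zeta},\qquad v=e^{(1-2\beta)\eta\zeta}.
\]
Let $W^{(\zeta)}$ have density $\prod_i(2\pi v)^{-1/2}e^{-(y_i-ax_i)^2/(2v)}$. For real $\zeta\ge1$ we have $v/a^2=e^{\eta\zeta}\ge e^\eta$, so Oscar obtains this channel by adding noise and scaling.

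For small $\eta$ we have $\Re v>0$ near $|\zeta|\le C$, so $f$ is analytic there. Completing the square gives
\[
\|W^{(\zeta)}(\cdot|x^n)\|=\Big(\frac{|v|}{\Re v}\Big)^{n/2}\exp\frac{(\Im a)^2\sum_ix_i^2}{2\Re v}.
\]
Uniformly on the disc, the logarithm of the right side is at most
\[
\frac{n\eta^2(\Im\zeta)^2}{2}\Big(\frac{(1-2\beta)^2}{2}+P\beta^2\Big)(1+O(\eta)).
\]
The middle factor equals $P/(2(P+2))$. By (\ref{eq:Delta}), the bound (\ref{eq:growth}) holds for small $\eta$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:attack}]
Let $\Gamma_m(k,k')$ be the probability that Bob, using key $k'$, accepts a transmission of $m$ made with key $k$. Let $\Gamma(k,k')$ be its average over $m\in\mathcal M$. Oscar will estimate $\Gamma(K,k')$ for every $k'$. Take $\lambda$ from Lemmas \ref{lem:extra} and \ref{lem:complex}, and put
\[
n_1=n^2(\ell+n),\qquad t=\lceil4n_1e^{2EN}\rceil .
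\]
For large $n$ we have $t\le(\ell+1)e^{\tau n}$ and $e^{-\gamma N}\le1/n$.

Oscar draws independent uniform messages $m_1,\dots,m_{n_1}$ and repeats the following $t$ times. He queries $m_i$ for a uniform index $i$, draws $\zeta$ from $|\lambda|/\|\lambda\|$, and converts $Z^n$ into an output $\tilde Z^n$ of $W^{(\zeta)}$. For every $k'$ he records
\[
\|\lambda\|\,\frac{d\lambda}{d|\lambda|}(\zeta)\,g(k',m_i,\tilde Z^n).
\]
Let $\hat\Gamma(k')$ be the average of these $t$ records.

Given $K$ and the message list, the records are i.i.d.\ and bounded in modulus by $e^{EN}$. By the two lemmas, their mean is within $1/n$ of $n_1^{-1}\sum_i\Gamma_{m_i}(K,k')$. Apply Hoeffding's inequality once to the records and once to the message list. In each case, a deviation above $1/n$ has probability at most $2e^{-2(\ell+n)}$. A union bound over the $2^\ell$ keys shows that
\begin{equation}\label{eq:est}
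\max_{k'}|\hat\Gamma(k')-\Gamma(K,k')|\le3/n
\end{equation}
except with probability $4e^{-2n}\le1/n$.

Oscar chooses $\hat k$ to minimize $\max_{k'}|\hat\Gamma(k')-\Gamma(\hat k,k')|$. Under (\ref{eq:est}), we have $\Gamma(\hat k,K)\ge\Gamma(K,K)-6/n$. He then draws a new uniform message, simulates Alice with key $\hat k$ followed by $W_1^n$, and delivers the result to Bob. His success probability is
\[
\mathbb E\,\Gamma(\hat k,K)\ge\mathbb E\,\Gamma(K,K)-7/n\ge1-\varepsilon_c-7/n.
\]
The new message is on the list with probability at most $n_1/|\mathcal M|$.
\end{IEEEproof}

\section{Secure Channel Codes with Leakage Cancellation}\label{sec:code}
\subsection{Coding Theorem}
\begin{theorem}\label{th:code}
Consider the BSWC with fixed $p$ or the GWC with fixed $P$, and let $0<c<\pi^2/4$. For every sufficiently small $\eta$, there is $\alpha>0$ such that the following holds for all large $n$ and all integers $2\le J\le e^{\alpha n}$. There is a stochastic code with $J$ messages whose maximal error at Bob is at most $e^{-\alpha n}$, and whose output laws $Q_s$ at Oscar satisfy
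\[
H^2(Q_s,Q_{s'})\le e^{-c\Delta n}\qquad\text{for all messages }s,s'.
\]
\end{theorem}

\subsection{Proof of Theorem \ref{th:code}}
Alice will add artificial noise, indexed by a real number $x$. She normally uses $x=1$, and Oscar's decoding threshold is at $x=0$. The next lemma shows that the part of the normal output law beyond this threshold is almost equal to a signed mixture of other noise levels, with exponentially small total weight.

\begin{lemma}\label{lem:cancel}
Let $0<E<\pi^2/8$. There are $C\ge1$ and $\gamma_0>0$ with the following property. Suppose that $0<\gamma\le\gamma_0$, $N>0$, and $\Lambda:[-C,C]\to\mathbb R$ is continuous, with
\begin{equation}\label{eq:quad}
|\Lambda(x)-Nx^2/2|\le\gamma N .
\end{equation}
Then there are a real signed measure $\nu$ and a nonnegative measure $\rho$ on $[-C,C]$, with $\|\nu\|\le e^{-\gamma N}$ and $\|\rho\|\le1$, such that for every $w\le0$,
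\begin{equation}\label{eq:cancel}
\Big|e^{w-\Lambda(1)}-\int e^{xw-\Lambda(x)}d\nu(x)\Big|\le e^{-EN}\int e^{xw-\Lambda(x)}d\rho(x).
\end{equation}
\end{lemma}
\begin{IEEEproof}
In Lemma \ref{lem:tools}(b), take $\phi=1$ on $[-1,1]$ with $\int_0^\infty\phi$ close to $1$, and then take $\sigma$ small. Put $a=A(\sigma)$ and $\kappa=1/(a+\pi\sigma/2)$. Since $\kappa$ can be made arbitrarily close to $1$, we may assume that
\[
3\gamma_0:=\frac{\kappa\pi\sigma}{4}-\frac{2E\sigma}{\pi}>0 .
\]
Define
\[
\zeta(\omega)=\kappa\Big(A(\omega)+\frac\pi2\omega\Big),\qquad x(y)=\Re\zeta(iy)=\kappa\Re A(iy),
\]
and let $C=\max\{1,\kappa\sup|A|\}$. Then $\zeta(\sigma)=1$, $|x(y)|\le C$, and $\Re\zeta\ge-C$ on the half-plane. By (\ref{eq:A}), $\zeta(iy)=x(y)$ is real for $|y|\le1$.

Use the identity $(\Re A)^2=\Re(A^2)+(\Im A)^2$, the Poisson formula for $A^2$, and (\ref{eq:A}). They give
\begin{equation}\label{eq:second}
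\int x(y)^2d\mu_\sigma(y)\le\kappa^2\Big(a^2+\frac{\pi\sigma a}{2}\Big)=\kappa a=1-\frac{\kappa\pi\sigma}{2}.
\end{equation}
Let
\[
b(y)=\Lambda(1)-\Lambda(x(y))-EN\mathbf 1_{|y|>1}-\gamma'N\mathbf 1_{|y|\le1},
\]
where $\gamma'$ is chosen to make $\int b\,d\mu_\sigma=0$. By (\ref{eq:quad}) and (\ref{eq:second}),
\[
\gamma'\mu_\sigma(|y|\le1)\ge\frac{\kappa\pi\sigma}{4}-2\gamma-\frac{2E\sigma}{\pi}\ge\gamma ,
\]
so $\gamma'\ge\gamma$.

For $w\le0$, the function $e^{w\zeta(\omega)}$ belongs to $\mathcal A$. Hence (\ref{eq:carleman}) gives
\[
e^{w-\Lambda(1)}=\int e^{w\zeta(iy)-\Lambda(x(y))}\Psi(y)\,d\mu_\sigma(y),\qquad
\Psi(y)=\Phi(y)e^{\Lambda(x(y))-\Lambda(1)} .
\]
The function $\Psi$ does not depend on $w$. Its modulus is $e^{-\gamma'N}$ for $|y|\le1$ and $e^{-EN}$ for $|y|>1$. Let $\nu$ and $\rho$ be the images under $y\mapsto x(y)$ of $\mathbf 1_{|y|\le1}\Re\Psi\,d\mu_\sigma$ and $\mathbf 1_{|y|>1}d\mu_\sigma$, respectively. Taking real parts, and bounding the integrand by its modulus on $|y|>1$, proves (\ref{eq:cancel}).
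\end{IEEEproof}

We now realize such an exponential family with artificial noise. A codeword $u$ is a point of $\{0,1\}^n$ for the BSWC, and a point of the sphere $\sum_iu_i^2=n$ for the GWC. We abbreviate $z^n$ to $z$.

\begin{lemma}\label{lem:noise}
Fix $p$ or $P$, and fix $\epsilon\in(0,1)$, $C\ge1$ and $\gamma>0$. Put $N=(1-\epsilon)^2\Delta n$. For every sufficiently small $\eta$, there are a rate $R>0$ independent of $n$, input laws $T_x(\cdot|u)$ for $|x|\le C$, and an input law $\bar T$, with the following properties. Their output densities at Oscar are denoted by $p_x(z|u)$ and $\bar p(z)$.
\begin{itemize}
\item[(i)] $p_x(z|u)=p_0(z|u)e^{xG(u,z)-\Lambda(x)}$ for a real function $G$ and a continuous $\Lambda$ satisfying (\ref{eq:quad}).
\item[(ii)] If $G(u,z)>0$, then $p_x(z|u)\le e^{nR}\bar p(z)$.
\item[(iii)] $T_1$ followed by $W_1^n$ is a BSC, or an additive Gaussian channel, with capacity greater than $R+4\Delta$.
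\item[(iv)] For the GWC, each of these input laws violates the power constraint with probability at most $e^{-4\Delta n}$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
For the BSWC, let $p_0$ be the $n$-fold BSC with crossover $r_0=q+\sqrt\eta$, and let $\bar p$ and $\bar T$ be uniform. For the GWC, put $a_0=(P-2\sqrt\eta)^{1/2}$ and $v_0=e^\eta+\sqrt\eta$, and let
\[
p_0(\cdot|u)=\mathcal N(a_0u,v_0I),\qquad \bar T=\mathcal N(0,(P-\sqrt\eta)I),\qquad \bar p=\mathcal N(0,(a_0^2+v_0)I).
\]
Let $\imath(u,z)=\ln(p_0(z|u)/\bar p(z))$. By symmetry, its law under $p_0(\cdot|u)$ does not depend on $u$, and it is the law of a sum of $n$ i.i.d.\ variables. Each has mean $R$, defined as the capacity of $p_0$, and variance $V+o(1)$ as $\eta\to0$. Their moment generating function is bounded near zero, uniformly for small $\eta$. Set
\[
\theta=(1-\epsilon)C_s/V,\qquad G=\theta(nR-\imath),\qquad \Lambda(x)=\ln\mathbb E_{p_0}e^{xG},
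\]
and define $p_x$ by (i). We have $\theta=O(\eta)$ and $n\theta^2V=N$, so Taylor expansion gives (\ref{eq:quad}) for small $\eta$. Jensen's inequality gives $\Lambda\ge0$. Since $\theta C<1$ for small $\eta$, property (ii) follows from
\[
p_x/\bar p=\exp\big(nR+(1-\theta x)(\imath-nR)-\Lambda(x)\big).
\]
It remains to produce $p_x\propto p_0^{1-\theta x}\bar p^{\,\theta x}$ from the input side.

\emph{BSWC.} Here $p_x$ is a BSC whose crossover $r_x$ satisfies $\ln\frac{1-r_x}{r_x}=(1-\theta x)\ln\frac{1-r_0}{r_0}$. Thus
\[
r_x=r_0+\theta x\,p(1-p)\ln\frac{1-p}{p}+o(\eta),
\]
which lies in $(q,1/2)$ for small $\eta$. Let $T_x$ flip each bit of $u$ with probability $(r_x-q)/(1-2q)=O(\sqrt\eta)$. Under $T_1$, Bob's crossover is $r_1-\eta+o(\eta)$. His capacity is therefore $R-\theta V+C_s+o(\eta)$.

\emph{GWC.} Here $p_x(\cdot|u)=\mathcal N(a_xu,v_xI)$, where
\[
\frac1{v_x}=\frac{1-\theta x}{v_0}+\frac{\theta x}{a_0^2+v_0},\qquad \frac{a_x}{v_x}=\frac{(1-\theta x)a_0}{v_0}.
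\]
Since $v_x-e^\eta=\sqrt\eta+O(\eta)>0$, we may take $T_x(\cdot|u)=\mathcal N(a_xu,(v_x-e^\eta)I)$. Under $T_1$, Bob's signal-to-noise ratio satisfies
\[
\ln\frac{a_1^2}{v_1-e^\eta+1}=\ln\frac{a_0^2}{v_0}-\theta\frac{P+2}{P+1}+\eta+o(\eta).
\]
The derivative of capacity with respect to this logarithm is $P/(2(P+1))+o(1)$. So his capacity is again $R-\theta V+C_s+o(\eta)$. The mean power per symbol of $T_x$ and $\bar T$ is $P-\sqrt\eta+O(\eta)$. Bernstein's inequality bounds the probability of exceeding $P$ by $e^{-c_P\eta n}$, for some $c_P>0$ depending only on $P$. This gives (iv), because $\Delta=O(\eta^2)$.

In both cases Bob's capacity is $R+\epsilon C_s+o(\eta)$, which gives (iii).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:code}]
Choose $E<\pi^2/8$ and $\epsilon\in(0,1)$ with $2E(1-\epsilon)^2>c$. Take $C$ and $\gamma_0$ from Lemma \ref{lem:cancel}, and choose $0<\gamma\le\min\{\gamma_0,1\}$ with
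\begin{equation}\label{eq:params}
(2E-2\gamma)(1-\epsilon)^2>c .
\end{equation}
None of these constants depends on $\eta$. For small $\eta$, apply Lemma \ref{lem:noise}, and then obtain $\nu$ and $\rho$ from Lemma \ref{lem:cancel}. Let $\alpha_0$ be the constant of the random coding theorem at rate $R+3\Delta$, for the channel in Lemma \ref{lem:noise}(iii). Put
\[
\alpha=\tfrac13\min\{\alpha_0,\gamma N/n\},\qquad \xi=e^{-\gamma N},\qquad B=\lceil e^{nR+2EN}\rceil .
\]
For large $n$ we have $JB\le e^{n(R+3\Delta)}$. We ignore the power constraint until the last step.

\textbf{The encoder:} Draw independent uniform codewords $u_{sj}$, for $1\le s\le J$ and $1\le j\le B$. For a signed measure $\chi$ on $[-C,C]$, write
\[
T[s,\chi]=\frac1B\sum_{j=1}^B\int T_x(\cdot|u_{sj})\,d\chi(x).
\]
With $\delta_1$ the unit mass at $x=1$, define
\begin{equation}\label{eq:encoder}
\tilde P_s=T[s,\delta_1-\nu]+\sum_{s'=1}^JT[s',|\nu|+\xi\rho]+\xi\bar T .
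\end{equation}
Only the first term depends on $s$. Since $|\nu|-\nu\ge0$,
\begin{equation}\label{eq:dom}
\tilde P_s\ge T[s,\delta_1]+\xi\sum_{s'}T[s',\rho]+\xi\bar T .
\end{equation}
In particular, $\tilde P_s$ is nonnegative. Its total mass does not depend on $s$ and lies in $[1,1+3J\xi]$. To send $s$, Alice samples from $\tilde P_s$ normalized to mass one.

\textbf{Reliability:} Bob finds the most likely codeword for the channel in Lemma \ref{lem:noise}(iii) and outputs its first index. By Markov's inequality, with probability at least $2/3$ the codebook has average error at most $3e^{-\alpha_0n}$ on that channel. For such a codebook, (\ref{eq:dom}) bounds the error for each $s$ by
\begin{equation}\label{eq:error}
3Je^{-\alpha_0n}+3J\xi\le6e^{-2\alpha n}.
\end{equation}

\textbf{Leakage:} Let $F(z|u)=p_1(z|u)-\int p_x(z|u)\,d\nu(x)$. Split it into $F_{\rm in}=F\mathbf 1_{G\le0}$ and $F_{\rm out}=F\mathbf 1_{G>0}$. Inequality (\ref{eq:cancel}) with $w=G(u,z)$, and Lemma \ref{lem:noise}(ii), give
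\begin{equation}\label{eq:parts}
|F_{\rm in}|\le e^{-EN}\int p_x\,d\rho(x),\qquad |F_{\rm out}|\le2e^{nR}\bar p,\qquad \int|F_{\rm out}|\,dz\le2 .
\end{equation}
With $u$ a uniform codeword, define
\[
I_s=\frac1B\sum_jF_{\rm in}(\cdot|u_{sj}),\qquad
O_s=\frac1B\sum_jF_{\rm out}(\cdot|u_{sj})-\mathbb E_uF_{\rm out}(\cdot|u).
\]
By independence of the codewords and (\ref{eq:parts}),
\[
\mathbb E\int\frac{O_s^2}{\bar p}\le\frac1B\,\mathbb E_u\int\frac{F_{\rm out}^2}{\bar p}\le\frac{4e^{nR}}{B}\le4e^{-2EN}.
\]
So, with probability at least $2/3$, we have $\sum_s\int O_s^2/\bar p\le12Je^{-2EN}$. Fix a codebook satisfying both this bound and (\ref{eq:error}).

Let $\tilde Q_s$ and $\bar p_s$ be the output densities at Oscar of $\tilde P_s$ and $T[s,\rho]$. Then $|I_s|\le e^{-EN}\bar p_s$ and $\int\bar p_s\le1$. By (\ref{eq:dom}), $\tilde Q_s$ dominates $\xi\bar p$ and every $\xi\bar p_{s'}$. By (\ref{eq:encoder}), $\tilde Q_s-\tilde Q_{s'}=I_s-I_{s'}+O_s-O_{s'}$. The common normalizing mass is at least one, so (\ref{eq:hell}) gives, for $s\ne s'$,
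\begin{equation}\label{eq:leak}
H^2(Q_s,Q_{s'})\le4\int\frac{I_s^2+I_{s'}^2+O_s^2+O_{s'}^2}{\tilde Q_s}
\le\frac4\xi(2+12J)e^{-2EN}\le52e^{-(2E-2\gamma)N}.
\end{equation}
By (\ref{eq:params}), the last expression has an exponent strictly larger than $c\Delta$. Together with (\ref{eq:error}), this proves the theorem for the BSWC.

\textbf{The power constraint:} For the GWC, Alice sends the zero vector whenever her sample violates the constraint. By Lemma \ref{lem:noise}(iv), this happens with probability at most $e^{-4\Delta n}$. It increases the error by at most that amount. By (\ref{eq:hell}), it moves each $Q_s$ by at most $\sqrt2e^{-2\Delta n}$ in Hellinger distance. Since $c<4$ and $\alpha<\Delta$, both claimed bounds still hold for large $n$.
\end{IEEEproof}

The two corrections in (\ref{eq:encoder}) have different roles. The measure $\nu$ reduces the difference between Oscar's output laws to about $e^{-EN}$. The measure $\rho$ adds a common background wherever that difference lies, so that it enters (\ref{eq:leak}) squared.

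\section{Authentication Protocol and Efficiency}\label{sec:protocol}
\subsection{The Protocol}
We insert the new code into the framework of \cite{Chen}, using the polynomial hash of \cite{denBoer}. Given $0<c<\pi^2/4$, apply Theorem \ref{th:code} with some $c'\in(c,\pi^2/4)$ and $J=2^{\lfloor\alpha n\rfloor}$. Identify the messages of the code with the field $\mathbb F_J$. Let $D=\lfloor\sqrt J\rfloor$ and $\mathcal M=\mathbb F_J^D$. The key is $K=(K_0,K_1)\in\mathbb F_J^2$.
\begin{itemize}
\item[1.] Alice computes the tag $S=\psi_K(m)=K_0+\sum_{i=1}^Dm_iK_1^i$. She sends $m$ over the noiseless channel and $S$ with the code.
\item[2.] Bob decodes a tag $\hat S$ and accepts $m'$ if and only if $\hat S=\psi_K(m')$.
\end{itemize}

\begin{theorem}\label{th:protocol}
Consider the BSWC with fixed $p$ or the GWC with fixed $P$. For every sufficiently small $\eta$ and all large $n$, this protocol has $\varepsilon_c\le e^{-\alpha n}$. In the model of Section \ref{sec:model}, an adversary making $t\le e^{c\Delta n}$ queries and $t'$ attempts succeeds with probability at most
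\[
t'J^{-1/2}+e^{-(c'-c)\Delta n/2}.
\]
\end{theorem}
\begin{IEEEproof}
Completeness follows from Theorem \ref{th:code}. For security, we may tell Oscar that every attempt was rejected, since this changes nothing before his first success.

Consider an ideal experiment in which each $Z^n$ is drawn from $Q_0$ instead of $Q_S$. In both experiments, $Y^n$ is then drawn from its true conditional law given $(S,Z^n)$. This is well defined because every $Q_s$ has a positive density. Given the key and any history, the two laws of the next query's outcome have affinity
\[
\int\sqrt{Q_SQ_0}\ge1-\tfrac12e^{-c'\Delta n}.
\]
By induction, the two complete experiments have affinity at least $(1-\frac12e^{-c'\Delta n})^t$. Their squared Hellinger distance is thus at most $te^{-c'\Delta n}$. By (\ref{eq:hell}), the success probabilities differ by at most $e^{-(c'-c)\Delta n/2}$.

In the ideal experiment, Oscar's view is independent of $K$. Condition on this view, including his randomness. An impersonation then fixes $m'$ and $\hat S$, and succeeds with probability $1/J$. In a substitution of $m'$ for $m$, the tag $S=\psi_K(m)$ is independent of $K_1$, because $K_0$ is uniform. Hence the pair $(S,\hat S)$ is independent of $K_1$. Acceptance requires
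\[
\sum_{i=1}^D(m'_i-m_i)K_1^i=\hat S-S,
\]
and this equation has at most $D$ solutions $K_1$. Each attempt therefore succeeds with probability at most $D/J\le J^{-1/2}$. A union bound finishes the proof.
\end{IEEEproof}

\subsection{Efficiency and Optimality}
The key has $2\lfloor\alpha n\rfloor$ bits and each message has $D\lfloor\alpha n\rfloor$ bits. So the authentication rate $\frac1n\ln|\mathcal M|$ grows exponentially in $n$.

\begin{IEEEproof}[Proof of Theorem \ref{th:main}]
Theorem \ref{th:protocol} gives $\liminf_{\eta\to0}\tau^*/\Delta\ge\pi^2/4$. When $\ell=e^{o(n)}$, the attack of Theorem \ref{th:attack} uses $e^{(\tau+o(1))n}$ queries. Part (b) then gives the matching upper limit for the GWC. For the BSWC, part (a) gives
\[
\tau^*\le\frac{\pi^2}{4}d^2\coth(d'/d).
\]
As $\eta\to0$, we have $d'/d\to\infty$ and $d^2\sim\eta^2/(p(1-p))\sim\Delta$.
\end{IEEEproof}

The same bounds apply to secure transmission without a key. Let $E^*$ be the supremum of $\liminf_n-\frac1n\ln I(S;Z^n)$ over all sequences of stochastic codes that send one uniform bit $S$ to Bob with vanishing error.

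\begin{corollary}\label{cor:bit}
For the BSWC with fixed $p$, and for the GWC with fixed $P$, we have $\lim_{\eta\to0}E^*/\Delta=\pi^2/4$.
\end{corollary}
\begin{IEEEproof}
Pinsker's inequality and the $\chi^2$ upper bound on relative entropy give
\[
\tfrac18\|Q_0-Q_1\|^2\le I(S;Z^n)\le\int\frac{(Q_0-Q_1)^2}{2(Q_0+Q_1)}\le H^2(Q_0,Q_1).
\]
The lower bound on $E^*$ now follows from Theorem \ref{th:code} with $J=2$.

For the upper bound, take $\tau$ as in Theorem \ref{th:attack}. For $s\in\{0,1\}$, let $f_s$ be the function of Lemma \ref{lem:complex}(ii) for the encoding of $s$ and the test that Bob decodes $1$. Then $f_1(0)-f_0(0)\to1$. By data processing, $|f_1-f_0|\le\|Q_0-Q_1\|$ on $[1,1+L]$. Lemma \ref{lem:extra} therefore gives $1-o(1)\le e^{EN}\|Q_0-Q_1\|$. Hence $E^*\le2EN/n<\tau$, and we conclude as in the proof of Theorem \ref{th:main}.
\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}
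For binary symmetric and Gaussian wiretap channels, we have shown that the key lifetime exponent of stateless authentication is asymptotic to $\frac{\pi^2}{4}C_s^2/V$ in the small-gap limit. Hashing followed by secure channel coding attains this value when the code cancels its own leakage. Three problems remain open here: the exact exponent at a fixed gap, the exponent when Oscar sees all of Bob's decisions, and a computationally efficient version of our random code.

\end{document}
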